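# Learning a Few Electricity Prices for Near-Optimal Demand Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Households that minimize cost against a common price tend to move their loads into the same hours. Shang et al. (2026) learn $K$ prototype prices and post a mixture of them. We ask what can be achieved if $K$ prices are instead posted to $K$ fixed groups of households. For batteries, electric vehicles and HVAC systems with flexible power $w$ per household, we give an algorithm that observes only aggregate net demand. On every day $t$, its peak is within $w/K+O(w\sqrt{\log(dt)/t})$ of direct control, where $d$ is the number of periods. The term $w/K$ is sharp, including its constant, and the guarantee extends to contextual pricing. For households that replan under uncertainty, whose demand violates gross substitutes, we show that $K$ prices still reproduce any feasible expected load profile to within $2w/K$ in every hour. For general indifference sets, the error can be of order $w/\sqrt K$.

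## 1 Introduction

Time-varying prices let a grid operator shape demand without controlling appliances. In the indifference-set model of Mehrabi et al. (2024), each household picks the cheapest load profile that meets its needs, and the optimal price solves a concave dual problem. Shang et al. (2026) make this price respond to the weather. Their network keeps $K$ prototypes $Z=[z_1\cdots z_K]$, computes weights $\pi(x)$ from the context $x$, and announces the price $Z\pi(x)$ to everyone.

A common price can match direct control only if ties among optimal schedules are negligible or are broken in the operator's favor. Automated devices need not behave this way. In a study of 471 low-voltage networks, Zadoks et al. (2026) find that widely adopted real-time pricing can require more grid reinforcement than a flat rate.

A small example shows the difficulty. Suppose every household must charge a vehicle for one hour at power $w$, in any of $d$ hours. Direct control gives a per-household peak of $w/d$. Any price with a unique cheapest hour gives a peak of $w$, however close that price is to the dual optimum. Adding prototypes does not help as long as they are averaged. Sending them to different households lowers the peak to $w/K$ when $K\le d$.

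This paper asks how well $K$ simultaneous tariffs can do, and whether they can be learned from realized demand. Our results are as follows.

1. We show that $K$ tariffs implement any feasible aggregate profile to within $2w/K$ in every hour, for any horizon and any balanced partition of the households. The tariffs can be arbitrarily close to one another. Households may adapt to private information during the day, in which case hours can be complements.

2. We show that the worst-case loss in peak demand is $w/K$, and that the worst-case loss in the squared ramping risk of Shang et al. has order $dw^2/K^2$. Both rates rely on the structure of storage devices.

3. We give an algorithm that learns such tariffs for peak shaving when households plan a day ahead, as in Shang et al. It posts only $K$ tariffs at any time and needs no continuity of demand. Its guarantee holds for the realized peak on each day, and the learning time is logarithmic in $d$.

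Section 2 sets up the model, Section 3 treats the number of tariffs, and Section 4 treats learning. Proofs are in the appendices.

### 1.1 Related work

Muratori and Rizzoni (2016) and Papadaskalopoulos and Strbac (2016) propose differentiated prices as a remedy for rebound peaks, and evaluate them by simulation. We know of no earlier worst-case analysis of the number of tariffs.

Geometrically, we approximate a point by a sum of $K$ vertices. The Shapley–Folkman lemma gives an hourly error of $dw/K$ (Starr, 1969). For identical groups, the best approximate Carathéodory bound is $O(w\sqrt{\log(2d/K)/K})$ (Reis and Rothvoss, 2022, improving on Mirrokni et al., 2017). Thus accuracy $\varepsilon w$ called for roughly $\varepsilon^{-2}\log d$ tariffs, or $d/\varepsilon$. For storage devices we need $2/\varepsilon$.

The closest existence results concern approximate market clearing. Milgrom and Strulovici (2009) bound excess demand good by good under substitutes. Nguyen and Vohra (2024) allow departures from substitutes with indivisible goods, with a bound that grows with the departure. Hsu et al. (2016) bound over-demand for generic valuations. For day-ahead planners facing positive prices, the bare existence of good tariffs is essentially the Milgrom–Strulovici phenomenon, and we do not claim it as new. Theorem 3.1 covers demand that is not substitutable and in which one tie can involve every hour. Its rounding scheme is that of Beck and Fiala (1981) and Karp et al. (1987). The new ingredient is an inequality for faces of storage polytopes (Lemma A.2).

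Our algorithm uses the monotonicity behind the auction of Kelso and Crawford (1982), and an exponential potential as in Garg and Könemann (2007). The nearest algorithm is that of Garg et al. (2019), which also keeps individual prices within a small factor of a common price. It queries agents separately, takes time at least linear in the number of goods, and may give an agent only part of the bundle it demands. Our operator sees one aggregate vector per day and cannot ration.

## 2 Pricing with several tariffs

There are $n$ households and $d$ periods, which we call hours. Household $i$ has an indifference set $\mathbf R_i\subset\mathbb R^d$, a nonempty polytope of acceptable consumption profiles. The households are divided into fixed groups $G_1,\dots,G_K$, which need not resemble one another. Using Minkowski sums, let
$$
\mathbf Q_k=\frac1n\sum_{i\in G_k}\mathbf R_i,\qquad \mathbf Q=\sum_{k=1}^K\mathbf Q_k .
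$$

i) **Consumers.** Given $Z=[z_1\cdots z_K]\in\mathbb R^{d\times K}$, each household in $G_k$ minimizes $z_k\cdot q$ over its indifference set. We call $Z$ *tie-free* if all these minimizers are unique. Group $k$ then consumes the vertex $q_k(z_k)$ of $\mathbf Q_k$ that minimizes $z_k\cdot q$. We use only tie-free tariffs, so no guarantee depends on cooperative tie-breaking.

ii) **Grid operator.** With per-household renewable supply $q_0$, net demand is
$$
g(Z)=\sum_{k=1}^K q_k(z_k)-q_0 .
$$
For a grid risk $\rho$, the benchmark is direct control, $\rho^\star=\min_{x\in\mathbf Q}\rho(x-q_0)$.

Two risks used by Shang et al. are the peak and the ramping risk,
$$
\mathsf{pk}(g)=\max_s g_s,\qquad 
\rho_\lambda(g)^2=\|g\|_2^2+\lambda\sum_{s=1}^d(g_{s+1}-g_s)^2 ,
$$
where $\lambda\ge0$ and $g_{d+1}=g_1$.

### 2.1 Household device modeling

A household's information is described by a finite rooted tree whose leaves have depth $d$. A node $v$ at depth $s$ records what is known in hour $s$. It has parent $v^-$ and probability $\mu_v>0$. The root has probability one, and the probabilities of the children of a node add up to that of the node.

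A *storage device* has a fixed state at the root. A *plan* assigns to every other node a state $S_v$, an input $u_v$ and a consumption $c_v$, subject to
$$
S_v=a_vS_{v^-}+b_v+u_v,\qquad \underline S_v\le S_v\le\overline S_v,\qquad (u_v,c_v)\in C_v. \tag{1}
$$
Here $a_v\in[0,1]$. The set $C_v$ is a compact convex polygon, possibly a segment or a point, whose edges have slopes $0<|dc/du|\le1$. The upper bound on the slopes fixes the units of the state.

The device's indifference set consists of the expected profiles of its plans, $q_s=\sum_{v\text{ at depth }s}\mu_vc_v$. Expected profiles are the relevant quantity in a large population with independent private information.

Let $U_v$ be the projection of $C_v$ on the $u$-axis. The *rating* of the device is the largest length of any $U_v$. Going once around $C_v$ shows that $c$ varies over $C_v$ by at most the length of $U_v$. The device is *monotone* if all slopes are positive, and *open-loop* if its tree is a path.

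The devices of Shang et al., equipped with power limits, are open-loop instances of (1).

**Lights.** Each $C_v$ is a point, so the rating is zero.

**Batteries and vehicles.** The state is the stored energy and $c=u$, so the rating is the length of the power range. Conversion losses turn $C_v$ into a parallelogram with positive slopes. These devices are monotone.

**HVAC.** With heating $h$ and cooling $h'$, the indoor temperature follows
$$
T_s=(1-\alpha)T_{s-1}+\alpha T_s^{\rm out}+\beta^{\rm H}h_s-\beta^{\rm AC}h'_s .
$$
Put $\beta=\min(\beta^{\rm H},\beta^{\rm AC})$, $S=T/\beta$, $u=(\beta^{\rm H}h-\beta^{\rm AC}h')/\beta$ and $c=h+h'$. Then $C_v$ is a parallelogram. A unit that only heats or only cools is monotone, with state $T/\beta^{\rm H}$ or $-T/\beta^{\rm AC}$.

**Assumption 1.** Each $\mathbf R_i$ is a Minkowski sum of indifference sets of storage devices, and the ratings in each group add up to at most $nw/K$.

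For example, the groups may have equal size, with total rating at most $w$ in each household.

## 3 The number of tariffs

Our first result applies to any target profile, and hence to any grid risk.

**Theorem 3.1.** *Let Assumption 1 hold and let $x\in\mathbf Q$.*

*(a) There is a tie-free $Z$ whose demand $y=\sum_kq_k(z_k)$ satisfies $\|y-x\|_\infty\le 2w/K$.*

*(b) If all devices are monotone, there is a tie-free $Z$ whose demand satisfies $y_s\le x_s+w/K$ for every $s$.*

*In both parts, if $x$ minimizes $p\cdot q$ over $\mathbf Q$, then we can also arrange that $p\cdot y=p\cdot x$ and that every $z_k$ is arbitrarily close to $p$.*

Appendix A contains the proof. The theorem holds although hours need not be substitutes. Consider a vehicle that can charge in hour 1, and will otherwise find a charger in exactly one later hour, chosen uniformly at random. Its indifference set is a multiple of the segment from $\mathbf e_1$ to $(\mathbf e_2+\dots+\mathbf e_d)/(d-1)$. Lowering the price of hour 2 can then raise demand in every later hour. The proof shows that the total effect of such a tie, summed over hours, is still at most twice the rating.

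**Corollary 3.2.** *Under Assumption 1, some tie-free $Z$ satisfies*
$$
\rho_\lambda(g(Z))^2\le(\rho_\lambda^\star)^2+4(1+4\lambda)\,dw^2/K^2 .
$$
*If all devices are monotone, some tie-free $Z$ satisfies $\mathsf{pk}(g(Z))\le\mathsf{pk}^\star+w/K$.*

*Proof.* Write $\rho_\lambda(g)^2=g^\top Mg$, where $I\preceq M\preceq(1+4\lambda)I$. The direct-control optimum $x$ minimizes $p\cdot q$ over $\mathbf Q$ for $p=M(x-q_0)$. Take $y$ from Theorem 3.1(a). Since $p\cdot(y-x)=0$,
$$
\rho_\lambda(y-q_0)^2=(\rho_\lambda^\star)^2+\rho_\lambda(y-x)^2 ,
$$
and the last term is at most $(1+4\lambda)d(2w/K)^2$. The second claim is Theorem 3.1(b) applied to a peak-minimizing $x$. ∎

The next result shows that these bounds cannot be improved, even by an operator who chooses the group sizes.

**Theorem 3.3.** *In each case below there are identical households and a supply $q_0$ for which the inequality holds for every partition into $K$ groups and every tie-free $Z$.*

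*(a) With one open-loop monotone device of rating $w$ per household,*
$$\mathsf{pk}(g(Z))-\mathsf{pk}^\star\ge w/K-w/d .$$

*(b) With one such device per household and $d\ge2K$,*
$$\rho_\lambda(g(Z))^2-(\rho^\star_\lambda)^2\ge dw^2/(8K^2).$$

*(c) With a general polytope $\mathbf R_i\subset[0,w]^d$ and $d\ge8K$,*
$$\mathsf{pk}(g(Z))-\mathsf{pk}^\star\ge w/\sqrt{8K}.$$

The examples are in Appendix B. Part (c) adapts the Hadamard construction of Mirrokni et al. (2017).

## 4 Learning from aggregate demand

Theorem 3.1 uses full knowledge of the indifference sets. We now suppose that the operator knows only $d$, $K$ and $w$, and observes aggregate net demand at the end of each day.

Day $t$ has its own indifference sets and supply, fixed in advance. They define a net demand map $g_t$ and a direct-control peak $\mathsf{pk}_t^\star$. Let $\sigma$ be such that
$$
\|g_t(Z)-g_\tau(Z)\|_\infty\le\sigma \tag{2}
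$$
for all days $t,\tau$ and all positive $Z$ that are tie-free on both days. A stationary system has $\sigma=0$. The algorithm does not need to know $\sigma$.

**Assumption 2.** On each day, each coordinate varies by at most $w/K$ over each polytope $\mathbf Q_k$. Moreover, if $0<p'\le p$ both have unique minimizers over $\mathbf Q_k$ and $p'_s=p_s$, then $[q_k(p')]_s\le[q_k(p)]_s$.

**Lemma 4.1.** *If all devices are open-loop, then Assumption 1 implies Assumption 2.*

The algorithm lowers the price of an hour for one group at a time.

---

**Algorithm 1: Staggered Price Learning**

**Initialization.** Draw reference prices $r_1,\dots,r_d$ independently and uniformly from $[1,2]$. Set $z_k=r$ for all $k$, and $B=2d$. Each hour keeps its own pointer, which cycles through the groups.

**On each day**, with step $\varepsilon$ and floor $f$:

1. Announce $z_k$ to group $k$, for $k=1,\dots,K$.
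2. Observe the net demand $g$, and set $\ell\leftarrow g$.
3. While $\sum_sr_s>e^{-\varepsilon^2}B$, choose an hour $s$ with the smallest $\ell_s$ among those with $r_s\ge f$, and *cut* it:
   - set $r_s\leftarrow e^{-\varepsilon/K}r_s$;
   - set $z_{k,s}\leftarrow r_s$ for the group $k$ at the pointer of hour $s$, and advance that pointer;
   - set $\ell_s\leftarrow\ell_s+w/K$.
4. Set $B\leftarrow e^{-\varepsilon^2}B$.

---

**Schedules.** The *fixed schedule* uses a constant $\varepsilon\in(0,1/2]$ and $f=0$. The *decreasing schedule* runs in epochs $j=1,2,\dots$. Epoch $j$ uses $\varepsilon=2^{-j}$, sets $f=\varepsilon^2B/d$ each day, and lasts $T_j=\lceil4^j\log(e4^jd)\rceil$ days.

**Price level.** Prices only fall. Demand is unchanged when all tariffs are multiplied by a positive constant, so the announced prices can be rescaled each day.

**Projected load.** A cut affects one group, so it raises the load of that hour by at most $w/K$. Cuts in other hours cannot raise it at all. In a stationary system, $\ell_s$ therefore bounds the load of hour $s$ until that hour is cut again.

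**Theorem 4.2.** *Let Assumption 2 and (2) hold, and let $Z_t$ be the tariffs announced on day $t$. With probability one, every $Z_t$ is tie-free and the following hold.*

*(a) Under the fixed schedule, for every $t>1+\varepsilon^{-2}\log(2d)$,*
$$
\mathsf{pk}(g_t(Z_t))\le\mathsf{pk}_t^\star+\frac wK+4\varepsilon w+2\sigma .
$$

*(b) Under the decreasing schedule, for every $t\ge1$,*
$$
\mathsf{pk}(g_t(Z_t))\le\mathsf{pk}_t^\star+\frac wK+23\,w\sqrt{\frac{\log(6dt)}{t}}+2\sigma .
$$
*Moreover, on day $t$ the prices of any two groups for the same hour differ by a factor of at most $\exp\big(3\sqrt{\log(6dt)/t}\big)$.*

Appendix C proves the theorem and Lemma 4.1. By Theorem 3.3(a), no method can replace $w/K$ by a smaller multiple of it uniformly in $d$, even with full information. The last claim shows that the unequal treatment of groups vanishes as learning proceeds.

### 4.1 Contextual pricing

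Now let a context $X_t\in[0,1]^m$ be observed before day $t$. The sequence of contexts is arbitrary but fixed in advance. In place of (2), assume that
$$
\|g_t(Z)-g_\tau(Z)\|_\infty\le L\|X_t-X_\tau\|_\infty+\sigma_0, \tag{3}
$$
where $\sigma_0$ accounts for variation that the context does not predict.

Condition (3) requires no continuity in prices. It holds when the weather acts in a Lipschitz way on $q_0$, the drifts $b_v$ and the state bounds, and the devices remain feasible. This is because solutions of a linear program are Lipschitz in its right-hand side, with a constant that depends only on the constraint matrix (Mangasarian and Shiau, 1987).

**Corollary 4.3.** *Let Assumption 2 and (3) hold. Divide $[0,1]^m$ into $J^m$ equal cubes, with $J=\lfloor T^{1/(m+2)}\rfloor$. In each cube, run a separate copy of Algorithm 1 with the decreasing schedule. With probability one,*
$$
\frac1T\sum_{t=1}^T\big[\mathsf{pk}(g_t(Z_t))-\mathsf{pk}_t^\star\big]\le\frac wK+2\sigma_0+\frac{4L+46\,w\sqrt{\log(6dT)}}{T^{1/(m+2)}} .
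$$

*Proof.* Within a cube, (2) holds with $\sigma=L/J+\sigma_0$. Sum Theorem 4.2(b) over the visits to each cube, using $\sum_{i\le N}i^{-1/2}\le2\sqrt N$, and apply Cauchy–Schwarz across cubes. The average excess is at most
$$
w/K+2\sigma_0+2L/J+46\,w\sqrt{J^m\log(6dT)/T}.
$$
Finally, $\tfrac12T^{1/(m+2)}\le J\le T^{1/(m+2)}$. ∎

The benchmark here is direct control with full knowledge of each day. The optimal price need not be a continuous function of the context.

## 5 Discussion

Averaging $K$ prototypes leaves a worst-case excess peak of nearly $w$, whatever the value of $K$. Assigning them to groups reduces it to $w/K$. The resulting tariffs are linear, nearly equal, and learnable from aggregate net demand.

The learning guarantee has a narrower scope than the existence theorem. It covers the peak under substitutes, and we do not know whether a comparable algorithm exists for the ramping risk or for households that replan. We have not shown that the rates in $t$ and $T$ are optimal, or that the constant 2 in Theorem 3.1(a) is needed. The constants in Theorem 4.2 are conservative, unpredictable variation is treated as adversarial, and we report no simulations. As in Shang et al., households are price-takers.

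## References

Baldwin, E. and Klemperer, P. (2019). Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 87.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.

Garg, J., Husić, E., and Végh, L. A. (2019). Auction algorithms for market equilibrium with weak gross substitute demands. arXiv:1908.07948.

Garg, N. and Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37.

Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. (2016). Do prices coordinate markets? *STOC*. arXiv:1511.00925.

Karp, R. M., Leighton, F. T., Rivest, R. L., Thompson, C. D., Vazirani, U. V., and Vazirani, V. V. (1987). Global wire routing in two-dimensional arrays. *Algorithmica*, 2.

Kelso, A. S. and Crawford, V. P. (1982). Job matching, coalition formation, and gross substitutes. *Econometrica*, 50.

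Mangasarian, O. L. and Shiau, T.-H. (1987). Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization*, 25.

Mehrabi, M., Karaduman, O., and Wager, S. (2024). Optimal mechanisms for demand response: an indifference set approach. arXiv preprint.

Milgrom, P. and Strulovici, B. (2009). Substitute goods, auctions, and equilibrium. *Journal of Economic Theory*, 144.

Mirrokni, V., Paes Leme, R., Vladu, A., and Wong, S. C. (2017). Tight bounds for approximate Carathéodory and beyond. *ICML*. arXiv:1512.08602.

Muratori, M. and Rizzoni, G. (2016). Residential demand response: dynamic energy management and time-varying electricity pricing. *IEEE Transactions on Power Systems*, 31.

Nguyen, T. and Vohra, R. (2024). (Near-)substitute preferences and equilibria with indivisibilities. *Journal of Political Economy*, 132.

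Papadaskalopoulos, D. and Strbac, G. (2016). Nonlinear and randomized pricing for distributed management of flexible loads. *IEEE Transactions on Smart Grid*, 7.

Reis, V. and Rothvoss, T. (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

Shang, J., Mehrabi, M., Zhou, X., Saleh, M., Bernstein, A., and Wager, S. (2026). Learning to price electricity for optimal demand response. arXiv:2610.00755.

Starr, R. M. (1969). Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37.

Zadoks, D., Oneto, A., Tajoli, C., Guo, Y., Heer, P., Sansavini, G., and Hug, G. (2026). Prosumer synchronisation risk: impacts of time-varying tariffs on distribution network expansion. arXiv:2609.02174.

## A Proof of Theorem 3.1

For a polytope $F\subset\mathbb R^d$ and $y\in F$, define
$$
\mathsf{wid}_s(F)=\max_{q\in F}q_s-\min_{q\in F}q_s,\qquad \mathsf{up}_s(F,y)=\max_{q\in F}q_s-y_s .
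$$
Call $s$ a *leading hour* of $F$ if two points of $F$ agree before hour $s$ and differ in hour $s$. Let $\Lambda(F)$ be the set of leading hours. Difference vectors with distinct first nonzero coordinates are linearly independent, so $|\Lambda(F)|\le\dim F$.

We need two lemmas, proved in Sections A.1 and A.2. A quantity is *constant* if it takes the same value in all plans. We write $\phi_v(u)=\min\{c:(u,c)\in C_v\}$.

**Lemma A.1.** *Let $\mathbf R$ be the indifference set of a storage device, and let $v$ have depth $s\in\{1,\dots,d\}\setminus\Lambda(\mathbf R)$. Then $c_v=\phi_v(u_v)$ in every plan, and at least one of $u_v$ and $S_v$ is constant.*

**Lemma A.2.** *Under Assumption 1, every nonempty face $F$ of every $\mathbf Q_k$ satisfies*
$$
\sum_s\mathsf{wid}_s(F)\le\frac{2w}K\dim F .
$$
*If all devices are monotone, then also $\sum_s\mathsf{up}_s(F,y)\le\frac wK\dim F$ for every $y\in F$.*

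To prove part (a), write $x=\sum_kx_k$ with $x_k\in\mathbf Q_k$. We maintain points $y_k\in\mathbf Q_k$ and a set $A$ of hours such that $\sum_ky_{k,s}=x_s$ for all $s\in A$. Let $F_k$ be the smallest face of $\mathbf Q_k$ containing $y_k$. Start with $y_k=x_k$ and $A=\{1,\dots,d\}$, and repeat the following steps.

- Suppose $\sum_k\dim F_k>|A|$. Then there are vectors $h_k$ parallel to $F_k$, not all zero, with $\sum_kh_{k,s}=0$ for all $s\in A$. Move $(y_k)$ along $(h_k)$ until some $y_k$ reaches the relative boundary of $F_k$.
- Suppose $\sum_k\dim F_k\le|A|$ and $A\ne\emptyset$. Lemma A.2 gives $\sum_{s\in A}\sum_k\mathsf{wid}_s(F_k)\le(2w/K)|A|$. Hence some $s\in A$ has $\sum_k\mathsf{wid}_s(F_k)\le2w/K$. Remove it from $A$.

Each step decreases $|A|+\sum_k\dim F_k$, so the process ends with $A$ empty and every $y_k$ a vertex. When hour $s$ is removed, its total equals $x_s$. The faces only shrink afterwards, so the final total differs from $x_s$ by at most $2w/K$.

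For part (b), use $\mathsf{up}_s(F_k,y_k)$ and $w/K$ in the second step. After its removal, the total in hour $s$ can then rise by at most $w/K$.

It remains to choose the tariffs. Suppose $x$ minimizes $p\cdot q$ over $\mathbf Q$, which always holds for $p=0$. Then $x_k$ minimizes $p\cdot q$ over $\mathbf Q_k$. So does every point of the smallest face containing $x_k$, including the final vertex $y_k$. Choose $\zeta_k$ whose unique minimizer over $\mathbf Q_k$ is $y_k$. For every $\theta>0$, the tariff $z_k=p+\theta\zeta_k$ has the unique minimizer $y_k$. A linear function has a unique minimizer over a Minkowski sum exactly when it has one over each summand, so $Z$ is tie-free. ∎

### A.1 Proof of Lemma A.1

Let $I_v$ be the interval of values that $S_v$ takes over all plans. Fix a plan, and take any $(u,c)\in C_v$ with $S_v+u-u_v\in I_v$.

We build a second plan that uses $(u,c)$ at $v$. Outside the subtree of $v$, keep the first plan. Below $v$, copy any plan whose state at $v$ is $S_v+u-u_v$. The result satisfies (1). The two expected profiles agree before hour $s$ and differ by $\mu_v(c-c_v)$ in hour $s$. Since $s$ is not leading, $c=c_v$.

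Taking $u=u_v$ and $c=\phi_v(u_v)$ proves the first claim. For the second, suppose that neither $u_v$ nor $S_v$ is constant. Fix a plan in the relative interior of the polytope of plans. Then $u_v$ is interior to $U_v$ and $S_v$ is interior to $I_v$. The previous paragraph gives $\phi_v(u)=c_v$ for all $u$ near $u_v$. This is impossible, because $C_v$ has no edge of slope zero. ∎

### A.2 Proof of Lemma A.2

We first treat the whole indifference set $\mathbf R$ of one device with rating $\omega$. Fix a reference plan, with expected profile $y$, and write $\Lambda=\Lambda(\mathbf R)$.

Let $\delta_v^+$ and $\delta_v^-$ be the largest amounts by which the state at $v$, over all plans, lies above and below its reference value. At a node whose depth is not in $\Lambda$, define $\eta_v^\pm$ in the same way for the input. At a node whose depth is in $\Lambda$, put $\eta_v^+=\max U_v-u_v$ and $\eta_v^-=u_v-\min U_v$.

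For $v$ at depth $s\ge 1$ and either choice of signs, we claim that
$$
\eta_v^\pm+\delta_v^\mp\le\delta_{v^-}^\mp+\omega\,\mathbf 1\{s\in\Lambda\}. \tag{4}
$$
If $s\in\Lambda$, then (1) gives $\delta_v^\mp\le a_v\delta_{v^-}^\mp+\eta_v^\mp$, and (4) follows from $\eta_v^++\eta_v^-\le\omega$. If $s\notin\Lambda$, Lemma A.1 leaves two cases:

- If $u_v$ is constant, then $\eta_v^\pm=0$ and $\delta_v^\mp=a_v\delta_{v^-}^\mp$.
- If $S_v$ is constant, then $\delta_v^\mp=0$ and $\eta_v^\pm=a_v\delta_{v^-}^\mp$.

Since $a_v\le1$, the claim holds in both.

Multiply (4) by $\mu_v$ and sum over the nodes. The $\delta$ terms telescope across depths, are nonnegative, and vanish at the root. Hence
$$
\sum_v\mu_v\eta_v^\pm\le\omega|\Lambda|\le\omega\dim\mathbf R. \tag{5}
$$

Over all plans, $c_v$ varies by at most $\eta_v^++\eta_v^-$. At a leading depth, this sum is the length of $U_v$. At other depths, $c_v=\phi_v(u_v)$ and $\phi_v$ is 1-Lipschitz. So (5) gives $\sum_s\mathsf{wid}_s(\mathbf R)\le2\omega\dim\mathbf R$.

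If the device is monotone, $c_v$ can exceed its reference value by at most $\eta_v^+$. At a non-leading depth, this holds because $\phi_v$ is increasing and 1-Lipschitz. At a leading depth, the largest $c$ in $C_v$ is $\phi_v(\max U_v)$, while the reference value is at least $\phi_v(u_v)$. So (5) gives $\sum_s\mathsf{up}_s(\mathbf R,y)\le\omega\dim\mathbf R$.

Now let $F$ be the face of $\mathbf Q_k$ that minimizes $p\cdot q$. Then $nF$ is the Minkowski sum of the faces $F'$ that minimize $p\cdot q$ for the individual devices, and $\dim F'\le\dim F$ for each of them.

The cost-minimizing plans of a device form a face of its polytope of plans. That face is obtained by making some inequalities in (1) tight, which replaces each $C_v$ and each state interval by one of its faces. Thus $F'$ is itself the indifference set of a storage device. This device has the same tree and no larger rating, and it is monotone if the original is.

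Apply the single-device bounds to each $F'$. Both $\mathsf{wid}_s$ and $\mathsf{up}_s$ are additive over Minkowski sums, and the ratings add up to at most $nw/K$. The lemma follows. ∎

## B Proof of Theorem 3.3

With identical households and tie-free tariffs, per-household demand is a convex combination of at most $K$ vertices of the common set $\mathbf R$. We use the fact that a probability vector $\pi\in\mathbb R^N$ with at most $K$ nonzero entries satisfies
$$
\|\pi-\mathbf 1/N\|_2^2=\|\pi\|_2^2-1/N\ge1/K-1/N. \tag{6}
$$

**(a)** Take $c_s=u_s\in[0,w]$, $S_s=S_{s-1}+u_s$, $S_0=0$, $S_d=w$ and $q_0=0$. The vertices of $\mathbf R$ are $w\mathbf e_1,\dots,w\mathbf e_d$, so $\mathsf{pk}^\star=w/d$. The largest group puts at least $w/K$ into a single hour.

**(b)** Use the same dynamics, but require $S_{2Kj}=jw$ for $1\le j\le\lfloor d/(2K)\rfloor$, with no consumption in the leftover hours. Then $\mathbf R$ is a product of at least $d/(4K)$ simplices, each on a block of $2K$ hours. Let $q_0$ be its barycenter, so that $\rho_\lambda^\star=0$. By (6) with $N=2K$, each block contributes at least $w^2/(2K)$ to $\|g\|_2^2$. Since $\rho_\lambda(g)\ge\|g\|_2$, the bound follows.

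**(c)** Let $H$ be a Hadamard matrix whose order $N$ is a power of two with $2K\le N<4K$. Let $\mathbf R$ be the convex hull of the $N$ vectors $\frac w2(\mathbf 1+H\mathbf e_j,\ \mathbf 1-H\mathbf e_j)$, padded with zeros. Let $q_0$ be their average, so that $\mathsf{pk}^\star\le0$. Net demand equals $\frac w2(H\nu,-H\nu,0)$, where $\nu=\pi-\mathbf 1/N$ and $\pi$ is as in (6). Its peak is
$$
\frac w2\|H\nu\|_\infty\ge\frac w2\,\frac{\|H\nu\|_2}{\sqrt N}=\frac w2\|\nu\|_2\ge\frac w{\sqrt{8K}} .\qquad∎
$$

## C Proof of Theorem 4.2

Every tariff that the algorithm can produce is the initial vector $r$ multiplied entrywise by one of countably many positive vectors. A tie requires the tariff to be orthogonal to the difference of two vertices of one of countably many polytopes. Each such event has probability zero. We may therefore assume that every $Z_t$ is tie-free for the households of every day.

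The following lemmas are proved in Sections C.1 and C.2. Put $(\kappa,\gamma)=(2,4)$ for the fixed schedule and $(\kappa,\gamma)=(4,8)$ for the decreasing schedule.

**Lemma C.1.** *The daily loop terminates, and no price $z_{k,s}$ ever increases. At the start of each day, $\sum_sr_s\le B$ and*
$$
r\le z_k\le e^{\kappa\varepsilon/2}\,r\le(1+\kappa\varepsilon)r\qquad\text{for all }k .
$$
*Under the decreasing schedule, every hour is cut at least $K$ times in every epoch.*

**Lemma C.2.** *If hour $s$ is cut on a day $\tau$ with step $\varepsilon$, then at the end of that day $\ell_s\le\mathsf{pk}_\tau^\star+w/K+\gamma\varepsilon w$.*

We first compare benchmarks across days. By the minimax theorem, $\mathsf{pk}_t^\star$ is the maximum over probability vectors $p$ of $\min_{q\in\mathbf Q}p\cdot(q-q_0)$, computed with the data of day $t$. This minimum is continuous in $p$, and it equals $p\cdot g_t([p\cdots p])$ when $p$ is tie-free. Positive vectors that are tie-free on two given days are dense in the simplex. Hence (2) gives
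$$
|\mathsf{pk}_t^\star-\mathsf{pk}_\tau^\star|\le\sigma. \tag{7}
$$

Fix a day $t$ and an hour $s$ that was cut before day $t$. Let $\tau<t$ be the last day on which it was cut, $N$ the number of its cuts on that day, and $\varepsilon_\tau$ the step on that day. We have $Z_t\le Z_\tau$ entrywise, and the price of hour $s$ differs between them for at most $N$ groups.

Apply Assumption 2 to the households of day $\tau$. On passing from $Z_\tau$ to $Z_t$, each of those groups raises its demand in hour $s$ by at most $w/K$, and no other group raises it. With Lemma C.2, this gives
$$
[g_\tau(Z_t)]_s\le[g_\tau(Z_\tau)]_s+Nw/K\le\mathsf{pk}_\tau^\star+w/K+\gamma\varepsilon_\tau w ,
$$
because the middle expression is the value of $\ell_s$ at the end of day $\tau$. By (2) and (7),
$$
[g_t(Z_t)]_s\le\mathsf{pk}_t^\star+w/K+\gamma\varepsilon_\tau w+2\sigma. \tag{8}
$$

**Part (a).** At the start of a day $t>1+\varepsilon^{-2}\log(2d)$, we have $\sum_sr_s\le2d\,e^{-\varepsilon^2(t-1)}<1$. Each $r_s$ began at 1 or more, so every hour has been cut. Thus (8) holds for every $s$, with $\gamma=4$.

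**Part (b).** Let $t$ lie in epoch $j$. If $j\ge2$, every hour was cut in epoch $j-1$. So (8) holds for every $s$, with $\gamma\varepsilon_\tau\le16\cdot2^{-j}$. The same bound holds trivially when $j=1$, since each coordinate varies by at most $w$ over $\mathbf Q$.

We next show that
$$
t\le2\cdot4^j\log(6dt). \tag{9}
$$
For $j=1$, we have $t\le4\log(4ed)+1\le8\log(6d)$. For $j\ge2$, we have $t>T_{j-1}\ge4^j/2$, so $e4^jd\le6dt$. Therefore
$$
t\le\sum_{i\le j}T_i\le\tfrac43\,4^j\log(6dt)+j\le2\cdot4^j\log(6dt).
$$
By (9), $2^{-j}\le\sqrt{2\log(6dt)/t}$. The peak bound follows because $16\sqrt2<23$. The bound on price ratios follows from Lemma C.1 because $2\sqrt2<3$. ∎

### C.1 Proof of Lemma C.1

Call hour $s$ *eligible* if $r_s\ge f$. Under the fixed schedule, all hours are eligible. An endless loop would then cut every hour infinitely often, since it always raises the smallest $\ell_s$. That would drive $\sum_sr_s$ to zero, so the loop ends.

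Under the decreasing schedule, the loop condition implies $\sum_sr_s>\varepsilon^2B=df$, so some hour is eligible. Each cut lowers the sum by at least $(1-e^{-\varepsilon/K})f$, so again the loop ends. In both cases, Steps 3 and 4 preserve $\sum_sr_s\le B$.

Now consider the epochs. The floor is nonincreasing and starts at $1/2$. An hour is cut only when it is eligible, and a cut multiplies $r_s$ by at least $e^{-1/2}$. Hence $r_s\ge e^{-1/2}f$ at the start of every day.

Let $B_0$ and $f_0$ be the values on the first day of epoch $j$. At the end of the epoch,
$$
r_s\le e^{-\varepsilon^2T_j}B_0\le\frac{\varepsilon^2B_0}{ed}=\frac{f_0}e .
$$
So $\log r_s$ falls by at least $1/2$ during the epoch. This takes at least $K/(2\varepsilon)\ge K$ cuts.

Finally, the pointer rule makes $z_{k,s}$ equal to a value that $r_s$ had at most $K-1$ cuts of hour $s$ ago. Thus $z_{k,s}\ge r_s$, and $z_{k,s}$ never increases. Under the fixed schedule, those cuts had step $\varepsilon$, so $z_{k,s}\le e^{\varepsilon}r_s$. Under the decreasing schedule, they lie in the current or previous epoch, so $z_{k,s}\le e^{2\varepsilon}r_s$. The last inequality in the lemma follows from $e^\theta\le1+2\theta$ on $[0,1]$. ∎

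### C.2 Proof of Lemma C.2

All quantities refer to the start of day $\tau$. Let $x=\sum_kx_k$, with $x_k\in\mathbf Q_k$, attain $\mathsf{pk}_\tau^\star$. Put
$$
y_k=q_k(z_k),\qquad y=\sum_ky_k,\qquad \xi=(x-y)/w\in[-1,1]^d,\qquad P=\sum_sr_s .
$$
Cost minimization gives $z_k\cdot(y_k-x_k)\le0$. By Lemma C.1,
$$
r\cdot(y_k-x_k)\le(z_k-r)\cdot(x_k-y_k)\le\kappa\varepsilon P\,w/K .
$$
Summing over $k$ yields
$$
-r\cdot\xi\le\kappa\varepsilon P. \tag{10}
$$

It suffices to show that no hour $s$ is cut while $\ell_s>\mathsf{pk}_\tau^\star+\gamma\varepsilon w$. Suppose such a cut is about to be made. The algorithm chose the smallest projected load, so every currently eligible hour satisfies the same inequality. If an eligible hour $s$ has been cut $N_s$ times so far that day, then
$$
y_s-q_{0,s}+N_sw/K>\mathsf{pk}_\tau^\star+\gamma\varepsilon w\ge x_s-q_{0,s}+\gamma\varepsilon w .
$$
Hence $N_s/K>\xi_s+\gamma\varepsilon$.

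The current reference price of this hour is $r_se^{-\varepsilon N_s/K}$. We use (10), the bound $P\le B$, and $e^{-\theta}\le1-\theta+\theta^2$ for $|\theta|\le1$. The current reference prices of the eligible hours add up to at most
$$
e^{-\gamma\varepsilon^2}\sum_{s=1}^dr_se^{-\varepsilon\xi_s}
\le e^{-\gamma\varepsilon^2}\big(1+(\kappa+1)\varepsilon^2\big)P
\le e^{-(\gamma-\kappa-1)\varepsilon^2}B .
$$

Under the fixed schedule, every hour is eligible and this bound equals $e^{-\varepsilon^2}B$. Under the decreasing schedule, the ineligible hours add at most $df=\varepsilon^2B$. Since $e^{-3\theta}\le1-2\theta$ on $[0,1/4]$, the total is then at most
$$
(e^{-3\varepsilon^2}+\varepsilon^2)B\le(1-\varepsilon^2)B\le e^{-\varepsilon^2}B .
$$
In both cases the loop would already have stopped, which is a contradiction. ∎

### C.3 Proof of Lemma 4.1

Each coordinate of a device's profile varies by at most its rating, which gives the first part of Assumption 2. The second part is preserved under sums, so it is enough to treat one open-loop device with indifference set $\mathbf R$. We identify its nodes with hours.

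We first show that at most two coordinates vary along any edge $E$ of $\mathbf R$. As shown in Section A.2, $E$ is the indifference set of an open-loop storage device. It has exactly one leading hour $s_0$. For $s\ne s_0$, Lemma A.1 and (1) imply that if $S_{s-1}$ is constant, then so are $u_s$, $S_s$ and $c_s$. Thus everything before $s_0$ is constant.

Let $s_1$ be the first hour after $s_0$ with a nonconstant input, if there is one. At hours after $s_0$ with constant input, $c_s=\phi_s(u_s)$ is constant. By Lemma A.1, $S_{s_1}$ is constant, so everything after $s_1$ is constant. Hence only $c_{s_0}$ and $c_{s_1}$ can vary.

The passage from edges to substitutes follows Baldwin and Klemperer (2019). Let $0<p'\le p$ have unique minimizers, with $p'_s=p_s$. Join $p$ to $p'$ by a path that lowers one coordinate $i\ne s$ at a time. Translate the path by a small generic vector. This keeps it positive and preserves the minimizers at its endpoints.

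The translated path avoids the normal cones of faces of dimension at least two, since these cones have codimension at least two. It meets the normal cones of edges at finitely many points. Consider such a point $\tilde p$, reached while lowering coordinate $i$. If the minimizer changes there, it changes by an edge vector $h$ with $\tilde p\cdot h=0$ and $h_i>0$. Since $\tilde p>0$ and $h$ has at most two nonzero entries, its other nonzero entry is negative. In particular $h_s\le0$. Demand in hour $s$ therefore never increases along the path. ∎
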